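\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathcal P}
\newcommand{\SL}{\mathcal L}
\newcommand{\SV}{\mathcal V}
\newcommand{\SE}{\mathcal E}
\newcommand{\SN}{\mathcal N}

\title{Convergence of the Optimizing Projection:\\ A Short Proof and a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of Savchynskyy and Schmidt (2012): for separable linear programs, their optimizing projection preserves convergence to the set of optimal solutions. The proof uses one convergent subsequence and no linear programming theory. It covers all polyhedra and shows that the rate of convergence is preserved as well. The original derivation rests on an error bound for general convex sets, which is false as stated. We correct this bound by a factor that is best possible for each feasible set, and estimate the factor for the local polytope of a Markov random field. On 4-connected grids it is at most~3.
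\end{abstract}

\section{Introduction}

First order methods for large linear programs, such as the local polytope relaxation of inference in Markov random fields (MRFs), often produce primal estimates that satisfy the constraints only in the limit. Such estimates do not certify a duality gap. The \emph{optimizing projection} of Savchynskyy and Schmidt~\cite{SS} repairs them cheaply: it projects one group of variables and then minimizes the objective over the other.

\paragraph{Motivation: Why a New Proof Is Needed.}
The guarantee for this mapping $\SP$ appears in~\cite{SS} in two forms. The statement called \emph{the main result} there concerns convergence for linear programs. Its justification is Theorem~2.0.1 of~\cite{SS}, which asserts that
\begin{equation}\label{old}
|f(\SP(z))-f^*|\le |f(z)-f^*|+(L_X+L_Y)\dist(z,D),\qquad z=(x,y).
\end{equation}
Here $D$ is closed and convex, $f$ is convex with Lipschitz constants $L_X$ in $x$ and $L_Y$ in $y$, and $f^*=\min_D f$. The theorem adds that $L_X$ can be omitted if $x$ is the first component of a point of $D$.

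Both assertions of that theorem are false. Take $D=\{(s,s)\colon 0\le s\le1\}$, $f(x,y)=y$ and $z=(1,0)$. Then $L_X=0$, $L_Y=1$ and $\SP(z)=(1,1)$, so both read $1\le1/\sqrt2$. The faulty step is inequality~(9) of~\cite{SS}. It combines the $x$-part of $\SP(z)$ with the $y$-part of the Euclidean projection of $z$, and the resulting point need not lie in $D$.\footnote{Our statements about~\cite{SS}, and its numbering, refer to the arXiv text. We make no claim about the versions published in 2013 and 2014.}

\paragraph{Contribution.}
We prove the main result at full strength, and in fact for all linear programs and with a rate. The bound~\eqref{old} cannot be proved as stated, so we prove its sharp replacement: $L_Y$ has to be multiplied by a geometric constant $\gamma(D)$. This constant is finite for polyhedra and at most $\sqrt{2d+1}$ for the local polytope of a graph of maximum degree $d$.

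\paragraph{Formulation of the Main Result.}
Let $I,J$ be finite sets, $\SN(j)\subseteq I$, and let $x=(x_i)_{i\in I}$, $y=(y_j)_{j\in J}$ be collections of vectors. Denote by $S\neq\emptyset$ the set of optimal solutions of
\begin{equation}\label{LP}
\begin{aligned}
\min_{x,y\ge0}\ &\sum_{i\in I}\langle a_i,x_i\rangle+\sum_{j\in J}\langle b_j,y_j\rangle\\
\text{s.t. }\ &A_{ij}y_j=x_i\ \ (j\in J,\ i\in\SN(j)),\qquad B_ix_i=c_i\ \ (i\in I).
\end{aligned}
\end{equation}
With $\Pi$ denoting Euclidean projection, $\SP(x,y)=(x',y')$ is given by
\begin{equation}\label{P}
\begin{aligned}
x_i'&=\Pi_{C_i}(x_i),\qquad C_i=\{\xi\ge0\colon B_i\xi=c_i\},\\
y_j'&\in\argmin\{\langle b_j,\eta\rangle\colon \eta\ge0,\ A_{ij}\eta=x_i',\ i\in\SN(j)\}.
\end{aligned}
\end{equation}
As in~\cite{SS}, this presupposes that the subproblems have solutions. Ties may be broken arbitrarily.

\medskip\noindent
\textbf{The main result.} \emph{If $\dist(z^t,S)\to0$, then $\dist(\SP(z^t),S)\to0$.}
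\medskip

Neither the feasible set nor $S$ is assumed to be bounded, and $z^t$ need not have a limit.

\paragraph{Related Work on Sensitivity of Linear Programs.}
The shortest valid route to the main result that we know of goes through a classical fact: the optimal set of a linear program depends Lipschitz-continuously on the right-hand side. See Mangasarian and Shiau~\cite{MS} and Cook, Gerards, Schrijver and Tardos~\cite{CGST}, and, for feasible sets, Hoffman~\cite{H} and Walkup and Wets~\cite{WW}. This fact contains the whole difficulty. Its usual proofs invoke duality or Farkas' lemma, reduce the multipliers to linearly independent rows, and take a maximum over submatrices. When Hoffman's bound is used, one first has to control the optimal value and then the optimal set.

Our Lemma~\ref{slide} is this fact, so its statement is not new. The simplification lies in its proof, which treats feasibility and optimality together and needs none of those tools. The price is that its constant is not explicit. Moving two solutions towards each other along a sign-compatible direction is an idea from the proximity theorems of~\cite{CGST}; see also Graver~\cite{G}. There the direction comes from a decomposition into generators of a cone. We obtain it by the standard device of taking a limit of normalized differences.

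\paragraph{Related Work on Repairing Marginals.}
Our estimate for the local polytope uses a variant of the rounding of transport plans by Altschuler, Weed and Rigollet~\cite{AWR}. Lee, Pacchiano and Jordan~\cite{LPJ} applied that rounding to the local polytope in the $\ell_1$-norm. We work in the Euclidean norm and obtain a constant independent of the number of labels.

\paragraph{Content and Organization of the Paper.}
Section~\ref{sec:proj} proves the main result and then the corrected bound. Section~\ref{sec:mrf} makes the bound explicit for the primal and dual MRF problems. Section~\ref{sec:concl} concludes.

\section{Optimizing Projection}\label{sec:proj}

Let $X\subseteq\R^n$, $Y\subseteq\R^m$, and let $D\subseteq X\times Y$ be nonempty, closed and convex. We write $D(x)=\{y\colon(x,y)\in D\}$ for its \emph{slices} and put $D_X=\{x\colon D(x)\ne\emptyset\}$. Fix a convex set $C\supseteq D_X$ and a function $f\colon X\times Y\to\R$.

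\begin{definition}
A point $z'=(x',y')\in D$ is an \emph{optimizing projection} of $z=(x,y)$ if $x'=\Pi_C(x)$ and $y'$ minimizes $f(x',\cdot)$ over $D(x')$.
\end{definition}

The choice $C=D_X$ gives Definition~1 of~\cite{SS}. The choice $C=\prod_iC_i$ gives~\eqref{P}, since both steps then split into blocks. Our statements hold for every $z'$ satisfying the definition. All we use about $\Pi_C$ is
\begin{equation}\label{proj}
\|x'-u\|\le\|x-u\|\quad\text{and}\quad\|x'-x\|\le\|x-u\|\qquad(u\in D_X),
\end{equation}
which follows from $\langle x-x',u-x'\rangle\le0$.

\subsection{Linear Programs}

The main result is a special case of the following theorem, in which $X=\R^n$ and $Y=\R^m$.

\begin{theorem}\label{main}
Let $D$ be a polyhedron and let $f$ be linear, with a nonempty set $S$ of minimizers over $D$. There is a constant $K$ such that
\[
\dist(z',S)\le K\dist(z,S)
\]
for every $z$ and every optimizing projection $z'$ of $z$.
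\end{theorem}

Let $M(x)$ denote the set of minimizers of $f$ over $\{x\}\times D(x)$. It is a closed, possibly empty, subset of $D$.

\begin{lemma}\label{slide}
Let $D=\{z\colon G_iz\le g_i,\ i=1,\dots,k\}$ and let $f$ be linear. There is a constant $K$ such that $\dist(p,M(u))\le K\|x-u\|$ whenever $p\in M(x)$ and $M(u)\neq\emptyset$.
\end{lemma}

\begin{proof}
Otherwise there are, for $t=1,2,\dots$, points $p^t\in M(x^t)$ and $q^t\in M(u^t)$, with $q^t$ nearest to $p^t$ in $M(u^t)$, such that $\|p^t-q^t\|>t\|x^t-u^t\|$. Along a subsequence, $(p^t-q^t)/\|p^t-q^t\|$ tends to a unit vector $e$ whose $x$-part is zero. Fix $t$ in this subsequence so large that, omitting the index, $\langle p-q,e\rangle>0$ and $G_i(p-q)$ has the sign of $G_ie$ whenever $G_ie\ne0$. Then
\[
G_ie>0\ \Rightarrow\ G_iq<G_ip\le g_i,
\qquad
G_ie<0\ \Rightarrow\ G_ip<G_iq\le g_i.
\]
Hence $q+\varepsilon e$ and $p-\varepsilon e$ lie in $D$ for all small $\varepsilon>0$. Their $x$-parts are still $u$ and $x$. Minimality of $p$ gives $f(e)\le0$, and so $q+\varepsilon e\in M(u)$. Since $\langle p-q,e\rangle>0$, this point is closer to $p$ than $q$ is when $\varepsilon$ is small, a contradiction.
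\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $(u,v)=\Pi_S(z)$. Then $\emptyset\ne M(u)\subseteq S$ and $z'\in M(x')$. By Lemma~\ref{slide} and~\eqref{proj},
\[
\dist(z',S)\le K\|x'-u\|\le K\|x-u\|\le K\dist(z,S).\qedhere
\]
\end{proof}

This completes the proof of the main result.

\begin{remark}
The proof of Lemma~\ref{slide} is unchanged if $f$ and the $g_i$ vary with $t$. Thus $K$ can be chosen independently of the objective and the right-hand side.
\end{remark}

\subsection{General Convex Sets}

The bound~\eqref{old} ignores how fast the slice $D(x)$ moves with $x$. The next definition measures this speed.

\begin{definition}
Let $\kappa(D)$ be the least $\kappa\ge0$ such that
\[
\dist(v,D(x))\le\kappa\|x-u\|\qquad\text{for all }(u,v)\in D,\ x\in D_X,
\]
or $\infty$ if there is none. Put $\gamma(D)=\sqrt{1+\kappa(D)^2}$.
\end{definition}

Lemma~\ref{slide} with $f=0$ shows that $\gamma(D)<\infty$ for every polyhedron.

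\begin{theorem}\label{sharp}
Let $\gamma=\gamma(D)$.
\begin{enumerate}
\item[(a)] Suppose $\gamma<\infty$. Let $f$ be $L_X$-Lipschitz in $x$ and $L_Y$-Lipschitz in $y$, with minimum $f^*$ over $D$. Every optimizing projection $z'$ of a point $z=(x,y)\in X\times Y$ satisfies
\begin{equation}\label{new}
|f(z')-f^*|\le|f(z)-f^*|+(L_X+\gamma L_Y)\dist(z,D).
\end{equation}
If $x\in D_X$, the term $L_X$ can be omitted.
\item[(b)] If $1\le c<\gamma$, then~\eqref{new} with $c$ in place of $\gamma$ fails for some convex $f$ with $L_X=0$, $L_Y=1$ and some $z$ with $x\in D_X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\kappa=\kappa(D)$, $(u,v)=\Pi_D(z)$ and $\delta=\dist(z,D)$. Choose $w\in D(x')$ with $\|w-v\|\le\kappa\|x'-u\|$. By~\eqref{proj} and the Cauchy--Schwarz inequality,
\[
\|w-y\|\le\kappa\|x-u\|+\|y-v\|\le\gamma\delta.
\]
Therefore
\[
f^*\le f(z')\le f(x',w)\le f(z)+L_X\|x'-x\|+\gamma L_Y\delta.
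\]
Finally, $\|x'-x\|\le\delta$ by~\eqref{proj}, and $x'=x$ if $x\in D_X$.

(b) Since $\sqrt{c^2-1}<\kappa(D)$, there are $(u,v)\in D$ and $x\in D_X$ for which $r=\|x-u\|$ and $s=\dist(v,D(x))$ satisfy $s>r\sqrt{c^2-1}$. In particular $s>0$, and hence $r>0$. Take $f(\xi,\eta)=\|\eta-v\|$ and $z=(x,v)$. Then $f(z)=f^*=0$, while $z'=(x,\Pi_{D(x)}(v))$ and $f(z')=s$. The triangle with vertices $(u,v)$, $z$, $z'$ has a right angle at $z$, legs $r$ and $s$, and its hypotenuse lies in $D$. Its altitude bounds $\dist(z,D)$, so
\[
c\dist(z,D)\le\frac{c\,rs}{\sqrt{r^2+s^2}}<s=|f(z')-f^*|.\qedhere
\]
\end{proof}

Part~(a) does not need convexity of $f$. Moreover, $\gamma(D)=1$ exactly when all nonempty slices coincide. Thus the uncorrected bound~\eqref{old} holds for all convex Lipschitz $f$ if and only if $D$ is a Cartesian product of a set of $x$'s and a set of $y$'s.

For general convex sets even convergence can fail.

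\begin{example}
Let $D=\{(x_1,x_2,y)\colon x_1^2\le x_2y,\ x_2,y\in[0,1]\}$ and $f=y$. This set is compact and convex, since it consists of the positive semidefinite $2\times2$ matrices with diagonal entries at most~1. The points $(1/t,1/t^2,0)$ converge to the minimizer $0$. Their optimizing projections for $C=D_X$ are $(1/t,1/t^2,1)$, and all of these have value~1.
\end{example}

\begin{remark}\label{cont}
On a bounded polyhedron, convergence to the set $S$ of minimizers is preserved for every $f$ that is continuous on $D$. Indeed, let $(u,v)=\Pi_S(z)$ and choose $w\in D(x')$ with $\|w-v\|\le\kappa(D)\|x'-u\|$. By~\eqref{proj}, $(x',w)$ is within $\gamma(D)\dist(z,S)$ of $S$, and $f^*\le f(z')\le f(x',w)$. As $\dist(z,S)\to0$, uniform continuity gives $f(z')\to f^*$, and compactness gives $\dist(z',S)\to0$.
\end{remark}

\section{MRF Inference and Optimizing Projections}\label{sec:mrf}

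We now bound $\gamma$ for the two feasible sets studied in~\cite{SS}. Let $(\SV,\SE)$ be a finite graph of maximum degree $d$, with a finite set of labels at each node and with unary and pairwise potentials $\theta=(\theta_\SV,\theta_\SE)$. From here on $u,v$ denote nodes and $i,j$ denote labels.

\subsection{Primal Problem}

\paragraph{Preliminaries.}
A point $\mu=(\mu_\SV,\mu_\SE)$ of the \emph{local polytope} $\SL$ consists of a probability vector $\mu_v$ for each node and a nonnegative matrix $\mu_{uv}$ for each edge, with row sums $\mu_u$ and column sums $\mu_v$. The energy $E(\mu)=\langle\theta,\mu\rangle$ has minimum $E^*$ over $\SL$. We take $x=\mu_\SV$ and $y=\mu_\SE$.

\paragraph{Optimizing Projection.}
A correction to~\eqref{old} is needed already for a single edge.

\begin{example}
Take one edge $uv$ with labels $0,1$, let $\theta_{uv,10}=1$, and let all other potentials vanish. Then $E^*=0$, $L_X=0$ and $L_Y=1$. The point $\mu_u=(0,1)$, $\mu_v=(1,0)$, $\mu_{uv}=0$ has energy~0, and its optimizing projection has energy~1. Yet it lies at distance $\sqrt{3/5}<1$ from the feasible point
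\[
\bar\mu_u=\tfrac15(1,4),\qquad\bar\mu_v=\tfrac15(4,1),\qquad
\bar\mu_{uv}=\tfrac15\begin{pmatrix}1&0\\3&1\end{pmatrix}.
\]
\end{example}

\begin{theorem}\label{local}
We have $\kappa(\SL)^2\le2d$. Consequently, every optimizing projection $\mu'$ of any $\mu$ satisfies
\[
E(\mu')-E^*\le|E(\mu)-E^*|+\bigl(\|\theta_\SV\|+\sqrt{2d+1}\,\|\theta_\SE\|\bigr)\dist(\mu,\SL).
\]
\end{theorem}

\begin{proof}
Let $p\ne\tilde p$ be probability vectors, and consider a nonnegative matrix with row sums $p$. Scale each row with $p_i>\tilde p_i$ down to the sum $\tilde p_i$, and collect the removed mass in one row vector. Distribute this vector among the rows with $p_i<\tilde p_i$, in proportion to $\tilde p_i-p_i$. The new matrix is nonnegative, has row sums $\tilde p$, and has the old column sums. Row $i$ changes by a vector of constant sign with sum $\tilde p_i-p_i$, hence of Euclidean norm at most $|\tilde p_i-p_i|$. So the matrix changes by at most $\|\tilde p-p\|$ in the entrywise Euclidean norm.

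Now let $\bar\mu\in\SL$, and let $\tilde\mu_\SV$ be any collection of probability vectors. On each edge apply this step to the rows and then to the columns. This gives $\tilde\mu\in\SL$ with
\[
\|\tilde\mu_\SE-\bar\mu_\SE\|^2
\le\sum_{uv\in\SE}\bigl(\|\tilde\mu_u-\bar\mu_u\|+\|\tilde\mu_v-\bar\mu_v\|\bigr)^2
\le2d\,\|\tilde\mu_\SV-\bar\mu_\SV\|^2.
\]
The energy bound follows from Theorem~\ref{sharp}(a) with $L_X=\|\theta_\SV\|$ and $L_Y=\|\theta_\SE\|$.
\end{proof}

\begin{remark}
The dependence of $\kappa(\SL)$ on $d$ has the right order. On a $d$-regular graph with two labels, start from $\bar\mu_v=(\frac12,\frac12)$ and antidiagonal matrices $\bar\mu_{uv}$, and move every node to $(1,0)$. The squared change is $1/2$ per node and necessarily $3/2$ per edge. Hence $\kappa(\SL)^2\ge3d/2$.
\end{remark}

\begin{remark}
The tree-reweighted free energy, also considered in~\cite{SS}, is continuous on $\SL$ but in general not Lipschitz-continuous. Remark~\ref{cont} shows that its optimizing projection preserves convergence too.
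\end{remark}

\subsection{Lagrange Dual Problem}

\paragraph{Preliminaries.}
The dual variables $\nu=(x,y)$ are the messages $x=(\nu_{v\to u,i})$ and the numbers $y=(\nu_w)_{w\in\SV\cup\SE}$. The feasible set $\mathbb D$ is given by $y\le m(x)$, where
\begin{align*}
m_v(x)&=\min_i\Bigl(\theta_{v,i}-\sum_{u\colon uv\in\SE}\nu_{v\to u,i}\Bigr),\\
m_{uv}(x)&=\min_{i,j}\bigl(\theta_{uv,ij}+\nu_{u\to v,i}+\nu_{v\to u,j}\bigr).
\end{align*}
The objective $U(\nu)=\sum_w\nu_w$ has maximum $U^*$ over $\mathbb D$.

\paragraph{Optimizing Projection.}
Here every slice is nonempty, and the optimizing projection for $f=-U$ is $\nu'=(x,m(x))$.

\begin{theorem}
We have $\kappa(\mathbb D)^2\le d+2$. Consequently,
\[
U^*-U(\nu')\le|U(\nu)-U^*|+\sqrt{(d+3)(|\SV|+|\SE|)}\,\dist(\nu,\mathbb D).
\]
\end{theorem}

\begin{proof}
Replacing $x$ by $x+h$ translates the slice by $m(x+h)-m(x)$. In absolute value, the $v$-coordinate of this vector is at most $\sum_u\|h_{v\to u}\|$, and the $uv$-coordinate is at most $\|h_{u\to v}\|+\|h_{v\to u}\|$. By the Cauchy--Schwarz inequality its squared norm is at most $d\|h\|^2+2\|h\|^2$. Apply Theorem~\ref{sharp}(a) with $L_X=0$ and $L_Y=\sqrt{|\SV|+|\SE|}$.
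\end{proof}

\section{Conclusions}\label{sec:concl}

The convergence of the optimizing projection for linear programs follows from one observation: if the direction of a chord of a polyhedron is close enough to a given direction, both of its ends can slide towards each other along the given one. The general error bound of~\cite{SS} requires the extra factor $\gamma(D)$, which may be infinite for curved sets. For the local polytope and its dual this factor is bounded in terms of the degree alone. On graphs of bounded degree, the estimates claimed in~\cite{SS} for these two linear programs therefore hold up to a constant.

\begin{thebibliography}{9}
\bibitem{AWR} J.~Altschuler, J.~Weed and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NIPS}, 2017.

\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math.\ Programming} 34:251--264, 1986.

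\bibitem{G} J.~E.~Graver. On the foundations of linear and integer linear programming~I. \emph{Math.\ Programming} 9:207--226, 1975.

\bibitem{H} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J.\ Res.\ Nat.\ Bur.\ Standards} 49:263--265, 1952.

\bibitem{LPJ} J.~N.~Lee, A.~Pacchiano and M.~I.~Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. In \emph{AISTATS}, 2020. arXiv:1907.01127.

\bibitem{MS} O.~L.~Mangasarian and T.-H.~Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. \emph{SIAM J.\ Control Optim.} 25:583--595, 1987.

\bibitem{SS} B.~Savchynskyy and S.~Schmidt. Getting feasible variable estimates from infeasible ones: MRF local polytope study. arXiv:1210.4081, 2012. Later versions in \emph{ICCV Workshops}, 2013, pp.~267--274, and in \emph{Advanced Structured Prediction}, MIT Press, 2014.

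\bibitem{WW} D.~W.~Walkup and R.~J.-B.~Wets. A Lipschitzian characterization of convex polyhedra. \emph{Proc.\ Amer.\ Math.\ Soc.} 23:167--173, 1969.
\end{thebibliography}

\end{document}
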